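# Tight Bounds for Truthful Selection of Self-Interested Workers at a Flat Wage

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform hires at most $b$ workers at one unit of pay each, and its utility is monotone submodular. Each worker has private skills and costs and chooses how to work, so selection is the only incentive. We compare the platform with the best team that remains after an adversary removes $\rho b$ workers. For workers drawn independently from an unknown population, we prove that the optimal ratio of a truthful mechanism, as $b\to\infty$ and up to a vanishing additive term, is
$$\alpha(\rho)=1-\exp\left(-\frac{1}{\max\{1,\ln(1+1/\rho)\}}\right).$$
Thus the greedy ratio $1-1/e$ is attainable exactly when $\rho\ge 1/(e-1)$. Truthfulness is meant in the stochastic-dominance sense, which includes all universally truthful mechanisms. The algorithm is efficient and makes at most one offer to each worker. The upper bound uses a very large set of possible work plans. It holds with unlimited computation, and $1-1/e$ cannot be exceeded in the limit even if every $b$ workers could form a perfect team. For an arbitrary fixed crowd, the same algorithm works with $b$ more removals. When effort is hidden and tasks are repeated, an audited version keeps these guarantees in every equilibrium, up to sublinear regret. This version needs private offers, a platform that can simulate declared plans, and a benchmark whose plans leave workers a fixed positive margin.

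**Index Terms**—Spatial crowdsourcing, worker selection, submodular utility, mechanism design, hidden effort.

## I. INTRODUCTION

Many crowdsourcing tasks carry a fixed fee. The platform decides who works, but it does not adjust pay to cost or quality. Yang et al. [1] proposed to run spatial crowdsourcing in this way. Each selected worker receives one unit, and the platform greedily builds a team from performance records, aiming at a $1-1/e$ fraction of the optimal submodular utility. No worker has to bid or disclose her effort.

In [1], performance comes from effort and skill, but the analysis treats each worker's performance distribution as fixed. A worker who chooses her effort will instead do the cheapest thing that gets her selected. It is therefore natural to ask how much of the greedy guarantee selection alone can secure. There are three difficulties.

1) Pressure on a worker comes only from her rivals. With one slot, a platform can guarantee the value of the second-best worker, but not that of the best [2]. With $b$ slots, the necessary amount of competition has to be determined.

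2) A worker can contribute in many ways, and the value of each depends on what the others do. The platform must coordinate these choices, while each worker can conceal the options she dislikes.

3) Effort is hidden. Moreover, a worker's marginal contribution can fall because a teammate has changed behavior.

We measure competition by the benchmark $\mathrm{OPT}_r$, the value of the best team that survives the worst removal of $r$ workers. In this team, each member may be assigned any plan whose cost is below the wage. For $b=r=1$, the benchmark is the second-best worker. Our contributions are as follows.

1) We give an efficient truthful algorithm, descending-standard greedy (DSG). For fixed $\rho>0$ and $r=\lceil\rho b\rceil$, it obtains $(\alpha(\rho)-o(1))\,\mathbb E[\mathrm{OPT}_r]-2/b$ as $b\to\infty$ when workers are sampled from an unknown population. For any fixed crowd, the same bound holds with $\mathrm{OPT}_{r+b}$ (Theorem 2).

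2) We prove that $\alpha(\rho)$ is optimal among mechanisms that are truthful in the stochastic-dominance sense and do not know the population (Theorem 3). The key step is an impossibility of agreement. With sufficiently many plans, all workers may be able to follow a common scheme, and yet the mechanism almost never gets even two of them to do so. For sampled crowds and every fixed $b$, the optimal ratio as $r\to\infty$ is exactly $1-(1-1/b)^b$ (Theorems 1 and 3). The greedy constant is thus forced by incentives, with no assumption on computation.

3) We extend DSG to $n$ repeated tasks with hidden effort. Suppose offers are private, declared plans can be simulated, and benchmark plans leave a fixed positive margin. Then the guarantee holds in every equilibrium, with additional regret $O(bKn^{7/8}\sqrt{\ln n})$ for $K$ workers and large $n$ (Theorem 4).

Section II discusses earlier work, and Section III gives the model. Section IV presents the algorithms. Section V proves the matching bounds, Section VI treats hidden effort, and Section VII concludes.

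## II. RELATED WORK

### A. Selection of Strategic Workers

The closest work concerns bandits with strategic arms. Braverman et al. [2] showed that adversarial low-regret algorithms admit approximate equilibria with negligible revenue. They also obtained the second-best mean by an auction that rewards arms with extra pulls. Esmaeili et al. [3] added costly effort and robustness to non-equilibrium play. Ben Yahmed et al. [4] obtained near-square-root regret using bonus payments. These papers select one arm per round, so the coordination of a team does not arise. Their regret rates are better than the rate in our Theorem 4.

Work on teams has mostly relied on variable pay. Budget-feasible mechanisms set payments from reported costs [5], [6]. Neogi et al. [7] allow multidimensional types and obtain constant factors against a benchmark that discounts one worker's contribution. Multi-agent contracts [8] and compensation design [9] make pay depend on output. None of these instruments is available at a flat wage.

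### B. Submodular Maximization and Incentives

Greedy attains $1-(1-1/b)^b$ [10], and improving on $1-1/e$ is NP-hard [11]. Stronger barriers are known for truthful submodular auctions [12], [13], but they too require bounded computation. Our upper bound does not.

We use several known ideas. Benchmarks that discard top bidders, and equal-revenue distributions, come from competitive auctions [14]. Descending thresholds and greedy steps on random groups appear in [15] and [16]. The conditioning argument in Appendix A adapts one from random-order submodular maximization [17], [18]. Product-form utilities like ours are used in [13]. The conflict between two workers in Lemma 3 resembles dominant-strategy bilateral trade [19]. The audits are review strategies in the sense of Radner [20], and paid tasks as rewards follow [2]. To our knowledge, the curve $\alpha(\rho)$ and the impossibility of agreement are new.

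## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Worker Model

There is a finite catalog $\mathcal A$ of *plans*. A plan is a way of doing the task, such as a location together with a skill and an effort level. The crowd is $\mathcal W=\{w_1,\dots,w_K\}$.

Worker $w_k$ has a private type $(A_k,c_k)$. The set $A_k\subseteq\mathcal A$ contains the plans she can carry out, and $c_k:A_k\to[0,\infty)$ gives their costs. If hired to carry out $a\in A_k$, she gains $1-c_k(a)$. She gains nothing if she is not hired or is assigned a plan outside $A_k$. A plan $a\in A_k$ is *affordable* if $c_k(a)<1$. Until Section VI, the platform can verify which plan is carried out.

In a *sampled crowd*, the types are independent draws from a population unknown to the platform. In a *fixed crowd*, they are arbitrary.

### B. Platform Utility

The utility of a multiset $S$ of plans is $f(S)$, with $f(\emptyset)=0$. Write
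$$\Psi(a|S)=f(S+a)-f(S).$$
We assume that $\Psi(a|S)\in[0,1]$ and that it does not increase as $S$ grows. That is, $f$ is monotone and submodular, and each plan is worth at most one. The platform can evaluate $f$.

Let $m_k(S)$ be the largest value of $\Psi(a|S)$ over the affordable plans of $w_k$, or zero if she has none.

### C. Problem Formulation

A mechanism receives reported types. It hires at most $b$ workers and assigns each a plan that is affordable under her report. It may be randomized and may depend on $b$, $K$, $\mathcal A$ and $f$.

**Definition 1.** *(Truthfulness).* A mechanism is *truthful* if, for every worker, all reports of the others and every $x>0$, reporting her true type maximizes the probability that she gains at least $x$.

In other words, the gain from honesty has first-order stochastic dominance over the gain from any lie. Honesty is then optimal under every attitude to risk. Every *universally truthful* mechanism, meaning a lottery over deterministic dominant-strategy mechanisms, satisfies Definition 1.

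**Definition 2.** *(Benchmark).* Let $\mathrm{OPT}(\mathcal W)$ be the largest utility of at most $b$ workers in $\mathcal W$, each using one affordable plan. Define
$$\mathrm{OPT}_r(\mathcal W)=\min_{|\mathcal R|\le r}\mathrm{OPT}(\mathcal W\setminus\mathcal R).$$

If every type in the crowd occurs at least $r+b$ times, then $\mathrm{OPT}_r$ equals the full optimum. We write
$$h(\rho)=\max\{1,\ln(1+1/\rho)\},\qquad \alpha(\rho)=1-e^{-1/h(\rho)}.$$

**Lemma 1.** *Fix a crowd and a multiset $S$. Let $m_{(1)}\ge m_{(2)}\ge\cdots$ be the values $m_k(S)$ in decreasing order, padded with zeros. Then*
$$\mathrm{OPT}_r\le f(S)+\sum_{j=r+1}^{r+b}m_{(j)}. \tag{1}$$

*Proof.* Remove the $r$ workers with the largest values. The plans $T$ of any remaining team satisfy $f(T)\le f(S+T)\le f(S)+\sum_{a\in T}\Psi(a|S)$. ∎

## IV. TRUTHFUL ALGORITHMS FOR WORKER SELECTION

### A. Auction-Based Greedy Approach

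When competition is abundant, each greedy step can be a second-price auction in which workers bid marginal value.

---
**Algorithm 1** Auction-based greedy

1. Fix $b$ disjoint groups of $\lfloor K/b\rfloor$ workers, and set $S\leftarrow\emptyset$.
2. For each group in turn, find the member with the largest reported $m_k(S)$, breaking ties by index.
3. If she has an affordable plan, assign her the cheapest one whose marginal value alone would have won. Add it to $S$ before moving to the next group.
---

**Theorem 1.** *Algorithm 1 is truthful. For a sampled crowd and $r\ge b$,*
$$\mathbb E[f(S)]\ge\left(1-(1-1/b)^b-3e^{-r/(4b)}\right)\mathbb E[\mathrm{OPT}_r].$$

*Proof.* The set of plans with which a worker would win does not depend on her report. Honesty gives her the cheapest affordable plan in that set, so it is optimal.

Put $\eta=3e^{-r/(4b)}$ and $B=\mathbb E[\mathrm{OPT}_r]$. We may assume $K>r$ and $\eta<1$. Condition on the set $S$ before a group is processed, and complete that group with fresh draws to an independent crowd of size $K$. Rank this crowd by $m_k(S)$, with random tie-breaking.

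The number $X$ of group members among the top $r+1$ is independent of the sorted values. It is hypergeometric with mean at least $r/(2b)$. By Hoeffding's comparison with sampling with replacement [21],
$$\mathbb P(X\le1)\le e\,\mathbb E[e^{-X}]\le e\cdot e^{-(1-1/e)r/(2b)}\le\eta .$$
If $X\ge2$, the step adds at least $m_{(r+1)}$. By (1), its expected gain is at least $(1-\eta)(B-f(S))/b$. After $b$ steps,
$$\mathbb E[f(S)]\ge\left(1-\left(1-\tfrac{1-\eta}{b}\right)^b\right)B\ge\left(1-(1-1/b)^b-\eta\right)B.\qquad∎$$

### B. Descending-Standard Approach

To work with less competition, we imitate the sum in (1) directly. Give each worker a uniformly random arrival time in $[0,1]$. If about $j$ workers can add at least $p$, then demanding $p$ produces hires at rate $j$. One hire at the standard of rank $j$ therefore takes time $1/j$. Covering the ranks $r+1,\dots,r+b$ takes time about $\ln(1+b/r)$, which explains $h(\rho)$.

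The right standards are unknown, but they can only fall as the team grows. DSG tracks them with descending clocks. For fixed $\rho>0$ and large $b$, set $h=h(\rho)$ and
$$\epsilon=\left(\frac{\ln^2 b}{b}\right)^{1/6},\quad\lambda=1+\epsilon,\quad I=\left\lceil\frac1{\rho\epsilon}\right\rceil,\quad q=\left\lceil\frac{5\ln b}{\epsilon^2}\right\rceil,\quad M=\left\lfloor\frac{b}{\lambda^3hqI}\right\rfloor .$$
We take $b$ large enough that $\epsilon\le 1/10$. Clock $i\in\{1,\dots,I\}$ tracks rank $j_i=\rho b+(i-1)b/I$.

---
**Algorithm 2** DSG

1. Give the workers independent uniform arrival times in $[0,1]$. Set $S\leftarrow\emptyset$ and $p_1,\dots,p_I\leftarrow1$.
2. Repeat the following *cycle* $M$ times. For $i=1,\dots,I$:
   - Open the next time window, of length $\lambda^2q/j_i$.
   - Until $q$ workers have been hired in this window, make each arriving worker an offer. She is hired if she names a plan $a$ with $\Psi(a|S)\ge p_i$, and then $S\leftarrow S+a$.
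   - If the window ends with fewer than $q$ hires and $p_i>b^{-2}$, set $p_i\leftarrow p_i/\lambda$.
---

There are at most $MIq\le b$ hires. Comparison with an integral gives
$$\sum_{i=1}^I\frac1{j_i}\le\frac Ib\left(\ln(1+1/\rho)+\frac1{\rho I}\right)\le\frac{\lambda hI}{b},$$
so all windows fit in $[0,1]$.

A worker receives at most one offer, which she cannot influence. Her best response is to name her cheapest affordable plan that meets the standard, if there is one. In direct form, the platform makes this choice from her report. Hence DSG is universally truthful.

## V. THEORETICAL ANALYSIS

### A. Guarantee of DSG

Call a worker *responsive* if she accepts whenever $m_k(S)$ is at least the offered standard. Her behavior may otherwise be any function of her offer and of randomness independent of the arrival times. In a sampled crowd, we also require that it not depend on other workers' types or private randomness, except through her offer. Truthful workers are responsive.

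**Theorem 2.** *Fix $\rho>0$ and let $r=\lceil\rho b\rceil$. Put $B=\mathbb E[\mathrm{OPT}_r]$ for a sampled crowd, and $B=\mathrm{OPT}_{r+b}$ for a fixed crowd. If workers are responsive and $b$ is large enough in terms of $\rho$, DSG satisfies*
$$\mathbb E[f(S)]\ge\left(\alpha(\rho)-O_\rho\!\left(b^{-1/6}\ln^{1/3}b\right)\right)B-\frac2b. \tag{2}$$
*The error terms do not depend on $K$, $\mathcal A$, $f$ or the types.*

*Proof.* Define the *supply* $d(S,x)$ as follows. For a sampled crowd, it is $K$ times the probability that a fresh type has $m(S)\ge x$. For a fixed crowd, it is the number of workers not yet hired who have $m_k(S)\ge x$. In both cases, supply is nonincreasing in $x$ and over time. The next lemma is proved in Appendix A.

**Lemma 2.** *With probability at least $1-1/b$, every window that ends with fewer than $q$ hires satisfies $d(S,p_i)<j_i/\lambda$ at its end. Here $i$ is its clock and $p_i$ is the standard it used.*

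Work on this event. At all times,
$$d(S,x)<j_i/\lambda\qquad\text{for every } i\text{ and every }x>\lambda p_i. \tag{3}$$
This holds initially because marginal values are at most one. Lemma 2 restores it whenever a clock is lowered.

Fix the current $S$. For a sampled crowd, apply Lemma 1 to a fresh independent crowd. For a fixed crowd, apply it to the workers not yet hired, whose $\mathrm{OPT}_r$ is at least $B$. Let $N(x)$ count the members of this crowd with $m_k(S)\ge x$. Then
$$\sum_{j=r+1}^{r+b}m_{(j)}=\int_0^1\min\{b,(N(x)-r)_+\}\,dx\le\frac bI\sum_{i=1}^I\int_0^1\mathbf 1\{N(x)>j_i\}\,dx .$$

Let $x>\lambda p_i$. For a fixed crowd, (3) gives $N(x)<j_i$. For a sampled crowd, $N(x)$ is binomial with mean below $j_i/\lambda$. The Chernoff bound then gives $\mathbb P(N(x)>j_i)\le e^{-\epsilon^2\rho b/4}$. In both cases, for large $b$,
$$B\le f(S)+\frac{\lambda b}{I}\sum_{i=1}^Ip_i+\frac1{2b}. \tag{4}$$

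Call a cycle *steady* if it lowers no clock. In a steady cycle, each window either hires $q$ workers or has $p_i\le b^{-2}$. By (4), applied at its start, the cycle increases $f$ by at least
$$q\sum_{i=1}^I\left(p_i-b^{-2}\right)\ge\frac{qI}{\lambda b}\left(B-\frac2b-f(S)\right).$$
It therefore shrinks $(B-2/b-f(S))_+$ by a factor of at most $1-qI/(\lambda b)$. Other cycles do not increase this gap.

At most $F=I\lceil 2\ln b/\ln\lambda\rceil$ cycles are not steady. Since $(F+1)qI=O_\rho(\epsilon^{-5}\ln^2b)=O_\rho(\epsilon b)$,
$$(M-F)\frac{qI}{\lambda b}\ge\frac1{\lambda^4h}-\frac{(F+1)qI}{\lambda b}=\frac1h-O_\rho(\epsilon).$$
Thus $f(S)\ge(\alpha(\rho)-O_\rho(\epsilon))B-2/b$ on the event of Lemma 2. Since $f\ge0$, (2) follows. ∎

### B. Matching Upper Bound

**Theorem 3.** *Let $\eta>0$.*

*(i) For all $K\ge b\ge1$, there are a catalog and a utility $f$ with the following property. For every truthful mechanism, there is a population for which every sampled crowd has $\mathrm{OPT}_{K-b}=1$, while*
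$$\mathbb E[f(S)]\le1-(1-1/b)^b+\eta .$$

*(ii) Fix $\rho>0$. For all large $b$, with $r=\lceil\rho b\rceil$ and $K=r+b$, there are a catalog and a utility $f$ with the following property. For every truthful mechanism, there is a population with*
$$\mathbb E[\mathrm{OPT}_r]\ge1-\eta\qquad\text{and}\qquad\mathbb E[f(S)]\le\alpha(\rho)+\eta .$$

*Proof.* The proof has four steps.

*1) A consequence of truthfulness.* Fix a worker and the reports of the others. For $P\subseteq\mathcal A$, let $g(P)$ be the supremum, over her reports, of the probability that she is assigned a plan in $P$. The function $g$ is monotone and takes values in $[0,1]$.

Suppose her plans have distinct costs, all below one. An *initial segment* is a set consisting of her cheapest plans up to some cost. For a nonempty initial segment $P$, being assigned a plan in $P$ is the same as gaining at least a certain positive amount. By Definition 1,
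$$\mathbb P(\text{her truthful report yields a plan in }P)=g(P) \tag{5}$$
for every initial segment $P$.

*2) The instances.* A plan is a pair $(s,z)$. Its *size* $s$ lies in a finite set $\Sigma\subset(0,1]$, and its *scheme* $z$ lies in a finite set $Z$. Let $x_z(S)$ be the total size of the plans in $S$ with scheme $z$, and put
$$f(S)=1-\prod_{z\in Z}\big(1-x_z(S)\big)_+ . \tag{6}$$
Workers who share a scheme divide the work without overlap, while different schemes overlap as if at random. The marginal value of $(s,z)$ is
$$\big[(1-x_z)_+-(1-x_z-s)_+\big]\prod_{z'\ne z}(1-x_{z'})_+ .$$
Every factor lies in $[0,1]$ and is nonincreasing in $S$. So $f$ is an admissible utility.

Let $\eta_0>0$, and take $Q=\max\{2,\lceil K^2/\eta_0\rceil\}$ *roles*. Number the pairs of roles $i=1,\dots,E$. A scheme has one coordinate $z_i\in\{1,\dots,2^{L_i+1}\}$ for each pair, where recursively
$$H_i=|\Sigma|\prod_{i'<i}2^{L_{i'}+1},\qquad L_i=\lceil3EH_i/\eta_0\rceil .$$
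Thus $H_i$ is the number of *prefixes* $(s,z_1,\dots,z_{i-1})$.

Independently for each $i$, draw $t_i$ uniformly from $\{1,\dots,2^{L_i}\}$ and $\ell_i$ uniformly from $\{1,\dots,L_i\}$. Put $y_i=t_i+2^{\ell_i}$. If pair $i$ consists of roles $u<u'$, then:

- role $u$ requires $z_i\le y_i$ and prefers small $z_i$;
- role $u'$ requires $z_i>t_i$ and prefers large $z_i$;
- every other role allows any $z_i$ and prefers small values.

Let $Z_u$ be the set of schemes meeting all requirements of role $u$. The scheme $(y_1,\dots,y_E)$ belongs to every $Z_u$.

Each role orders the whole catalog lexicographically. Smaller size comes first, followed by its preferences on $z_1,\dots,z_E$ in that order. Fix a cost function for each role, with values in $[0,1/2]$, that strictly increases along this order.

A worker has a role $u$ and a *cap* $\theta\in\Sigma$. Her plans are the pairs $(s,z)$ with $s\le\theta$ and $z\in Z_u$. Given $\omega=(t_i,\ell_i)_{i\le E}$, the population $\mathcal D_\omega$ draws a uniform role and an independent cap. The cap distribution is specified in Step 4 and does not depend on $\omega$.

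*3) No two workers agree.*

**Lemma 3.** *Fix distinct roles and arbitrary caps for the $K$ workers. Under any truthful mechanism, the probability that two hired workers use the same scheme is at most $\eta_0$. The probability is over $\omega$ and the mechanism.*

*Proof.* Consider two workers whose roles $u<u'$ form pair $i$. Condition on the parameters of all other pairs, and drop the index $i$ from $t,\ell,y,L,H$. The type of the first worker now depends only on $y$, and that of the second only on $t$. All other types are fixed.

The midpoint of $t$ and $y$ is $t+2^{\ell-1}=y-2^{\ell-1}$. If the two workers use the same scheme, one of the following events occurs:
$$\mathcal X:\ \text{the first is assigned } z_i>t+2^{\ell-1};\qquad \mathcal Y:\ \text{the second is assigned } z_i\le y-2^{\ell-1}.$$

To bound $\mathcal X$, fix $t$. This fixes the reports of everyone except the first worker, and hence her function $g$. For $l=0,\dots,L$, let $A^l$ be her set of plans under the requirement $z_i\le t+2^l$.

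Fix a prefix $\pi$. Let $P_l$ contain the plans of $A^l$ whose prefix equals $\pi$ or precedes it in her order. For $l\ge1$, obtain $P_l'$ from $P_l$ by deleting the plans with prefix $\pi$ and $z_i>t+2^{l-1}$. When $\ell=l$, both $P_l$ and $P_l'$ are initial segments of her type. Moreover, $P_{l-1}\subseteq P_l'$. By (5),
$$\mathbb P(\mathcal X\text{ occurs with prefix }\pi\mid t,\ \ell=l)=g(P_l)-g(P_l')\le g(P_l)-g(P_{l-1}).$$
The right side is nonnegative, and its sum over $l$ is at most one. Summing over prefixes and averaging over $\ell$ gives $\mathbb P(\mathcal X)\le H/L$.

To bound $\mathcal Y$, fix $y$ and apply the same argument to the second worker, with the requirements $z_i>y-2^l$. She prefers large $z_i$, so deleting the plans with prefix $\pi$ and $z_i\le y-2^{l-1}$ again leaves an initial segment. Hence the sum of $\mathbb P(\mathcal Y\mid y,\ell=l)$ over the values $l$ compatible with $y$ is at most $H$. Each possible pair $(y,l)$ has probability $1/(2^LL)$, and $y$ has at most $2^{L+1}$ values. Thus $\mathbb P(\mathcal Y)\le2H/L$.

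A union bound over pairs gives $\sum_i3H_i/L_i\le\eta_0$. ∎

Sampled roles are distinct except with probability at most $K^2/Q\le\eta_0$. So, except with probability $2\eta_0$, all hired workers use different schemes. In that case their sizes $s_k$ satisfy
$$f(S)=1-\prod_k(1-s_k). \tag{7}$$

*4) The choice of sizes.* For part (i), take $\Sigma=\{1/b\}$. Any $b$ workers obtain utility one by using the common scheme. By (7), the mechanism obtains at most $1-(1-1/b)^b+2\eta_0$ on average over $\omega$. Some $\omega$ does no better than the average. Taking $\eta_0=\eta/2$ proves (i).

Part (i) implies (ii) when $h(\rho)=1$. Otherwise, $h=\ln(1+1/\rho)$. Put $j_0=\lceil r/2\rceil$ and
$$\Sigma=\left\{\frac1{hj}:\ j_0\le j\le K\right\}.$$
Draw $J$ uniformly from $\{1,\dots,K\}$, and let $\theta=1/(h\max\{J,j_0\})$. Then
$$s\,\mathbb P(\theta\ge s)=\frac1{hK}\qquad\text{for all }s\in\Sigma. \tag{8}$$

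Fix $\omega$, one worker's role $u$, and all other types. Let
$$G(s)=g\big(\{(s',z):s'\le s,\ z\in Z_u\}\big).$$
Let $\nu(s)$ be the increase of $G$ from the preceding size to $s$, starting from zero. Then $\nu\ge0$ and $\sum_s\nu(s)\le1$. Size comes first in her order. So by (5), she is assigned size $s$ with probability $\nu(s)$ for every cap $\theta\ge s$. By (8), her expected size is at most $1/(hK)$.

The total assigned size $X$ therefore has $\mathbb E[X]\le1/h$. Let $\bar s=\max\Sigma=O_\rho(1/b)$. Using (7), the inequality $1-s\ge e^{-s/(1-\bar s)}$ for $s\le \bar s$, and Jensen's inequality,
$$\mathbb E[f(S)]\le1-\exp\left(-\frac1{h(1-\bar s)}\right)+2\eta_0=\alpha(\rho)+2\eta_0+o(1).$$
Again, some $\omega$ does no better than this average.

For every $\omega$, the common scheme shows that $\mathrm{OPT}_r$ is at least the minimum of one and the sum of the $b$ smallest caps. The increasing order statistics of the $K$ draws of $J$ satisfy $\max_j|J_{(j)}-j|=o(b)$ in probability, by uniform convergence of the empirical distribution. Hence that sum converges in probability to
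$$\lim_{b\to\infty}\sum_{j=r+1}^{r+b}\frac1{hj}=\frac{\ln(1+1/\rho)}h=1 .$$
Taking $\eta_0=\eta/4$ and $b$ large proves (ii). ∎

Call a ratio $a$ *attainable* if truthful mechanisms guarantee $(a-o(1))\,\mathbb E[\mathrm{OPT}_{\lceil\rho b\rceil}]-o(1)$ as $b\to\infty$, uniformly over instances. A guarantee for fixed crowds implies the same guarantee for sampled crowds. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *For sampled crowds, the largest attainable ratio is $\alpha(\rho)$. It equals $1-1/e$ exactly when $\rho\ge1/(e-1)\approx0.582$. For fixed crowds and $\rho>1$, the optimal ratio lies between $\alpha(\rho-1)$ and $\alpha(\rho)$. In particular, it equals $1-1/e$ for all $\rho\ge e/(e-1)$.*

**Remark 1.** *Some removal of workers is necessary.* Since $\alpha(\rho)\to0$ as $\rho\to0$, no positive constant ratio is attainable against the full optimum.

**Remark 2.** *DSG is light on computation and information.* The platform sorts the arrival times and checks one marginal value per named plan. It never learns a cost or a set $A_k$. The convergence rate in (2) is slow, however, and we have not optimized it.

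**Remark 3.** *Theorem 3 has a definite scope.* Its catalog has tower-type size in $K$, and its population is unknown to the mechanism. It does not cover mechanisms that are truthful only in expectation for risk-neutral workers. Nor does it cover the equilibrium notion of the next section.

## VI. PERFORMANCE UNDER HIDDEN EFFORT

### A. Repeated Tasks and Audits

There are now $n$ tasks, each with budget $b$. Every plan has an output distribution. The realized utility $v$ is monotone and submodular on multisets of outputs, with $v(\emptyset)=0$ and each output worth at most one. The value $f(S)$ is the expectation of $v$ under independent outputs. We extend $f$ to mixtures of plans in the same way, so $\Psi(a|S)$ is linear in the mixture $a$.

On each task, the selected workers simultaneously and privately choose plans from their own sets. Each is paid one unit, whatever she produces. Every worker has a plan of cost zero and maximizes her expected total gain. The platform observes only outputs. It can evaluate $v$ and $f$ and sample the output of any catalog plan.

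Offers are private. During hiring, a worker sees only her own type and offer, although in a fixed crowd she may also know all types. In a sampled crowd, workers randomize independently during hiring. Afterwards they may observe anything about the past. A *$\gamma$-equilibrium* is a strategy profile in which no worker can increase her expected total gain by more than $\gamma$.

Set
$$\kappa=n^{-1/8},\qquad L=\lceil n^{3/4}\rceil,\qquad\sigma=\sqrt{6\ln n/L}.$$
*Audited DSG* has three parts.

*1) Hiring.* Run DSG, but lower each offered standard $p$ to $p-\xi$, where $\xi$ is independent and uniform on $[0,\kappa]$. The worker sees the lowered standard. She accepts by declaring a mixture of catalog plans that meets it. Her declaration may be false. Let $a_1,\dots,a_{b'}$ be the declarations in hiring order, and let $x_1,\dots,x_{b'}$ be the lowered standards.

*2) Compensation.* Reserve $K\lceil\kappa n\rceil$ tasks. Each worker who declined an offer is selected for $\lceil\kappa n\rceil$ of them, with no requirement on her output.

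*3) Employment.* Divide the remaining tasks into complete blocks of length $L$, containing $n_1$ tasks in total. Select every hired worker until she is dismissed.

On each task, let $Y_j$ be the output of the $j$-th hire. The platform then draws independent simulated outputs $X_j$ from the declarations $a_j$. For a dismissed worker it sets $Y_j=X_j$. It computes two scores:
$$U_j=v(X_{<j},Y_j)-v(X_{<j}),\qquad V_j=v(Y_{\le j},X_{>j})-v(Y_{<j},X_{\ge j}).$$
Worker $j$ is dismissed after a block if her average $U_j$ is below $x_j-\sigma$, or her average $V_j$ is below $-\sigma$.

The first score limits how cheaply a worker can keep her job. The second protects the platform, because
$$\sum_jV_j=v(Y)-v(X). \tag{9}$$
A worker who follows her declaration passes both tests with high probability, whatever her teammates do.

### B. Equilibrium Guarantee

**Theorem 4.** *Fix $\delta\in(0,1)$, and let $\rho$ and $b$ be as in Theorem 2. Let $\Gamma$ be the right side of (2), with the benchmark restricted to plans of cost at most $1-\delta$. For $n$ large enough in terms of $K$ and $\delta$, every $\gamma$-equilibrium of audited DSG gives expected total utility at least*
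$$n\Gamma-O\!\left(bK\left(n^{7/8}\sqrt{\ln n}+\gamma n^{1/8}\right)\right).$$
*A $\gamma$-equilibrium exists with $\gamma=O(n^{3/4}\sqrt{\ln n})$.*

*Proof.* Call a worker *able* if she has a plan of cost at most $1-\delta$ that meets her offered standard before it is lowered. Define her *lost time* $\Delta_k$ as follows:

- if she is hired and employed for $T$ tasks, then $\Delta_k=n_1-T$;
- if she is able and declines, then $\Delta_k=n_1$;
- otherwise, $\Delta_k=0$.

Appendix B proves the following lemma, together with the existence claim.

**Lemma 4.** *In every $\gamma$-equilibrium, $\mathbb E[\Delta_k]=O(n^{7/8}\sqrt{\ln n}+\gamma n^{1/8})$ for each $k$.*

Modify the hiring strategies so that an able worker who would have declined instead declares a plan that makes her able. The modified workers are responsive for plans of cost at most $1-\delta$. The two hiring processes coincide except with probability at most $\sum_k\mathbb E[\Delta_k]/n_1$.

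In the modified process, a hire at standard $p$ increases $f(S)+\kappa|S|$ by at least $p$. Inequality (4) remains true with this larger quantity in place of $f(S)$, so the proof of Theorem 2 applies to it. Since $0\le f(S)\le b$, the actual declarations satisfy
$$\mathbb E[f(S)]\ge\Gamma-\kappa b-\frac b{n_1}\sum_k\mathbb E[\Delta_k]. \tag{10}$$

For each hire $j$, the sum of $V_j$ over all blocks is at least $-\sigma n_1-L$. Indeed, a passed block contributes at least $-\sigma L$, at most one block is failed, and $V_j=0$ after dismissal. The real utility of a task is at least $v(Y)$ minus the number of workers already dismissed. By (9), the expected total utility is at least
$$n_1\mathbb E[f(S)]-b(\sigma n_1+L)-\sum_k\mathbb E[\Delta_k].$$
Now apply (10), Lemma 4, the bound $\Gamma\le b$, and $n-n_1\le K\lceil\kappa n\rceil+L$. ∎

## VII. CONCLUSION

For large teams drawn from an unknown population, we have determined the optimal ratio of truthful selection at a flat wage. The greedy ratio is reached once the benchmark allows the removal of $b/(e-1)$ workers. In the worst case, neither more competition nor more computation improves it. Under the assumptions of Section VI, the algorithmic guarantee also survives hidden effort.

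Three questions remain open. For fixed crowds, the threshold for the greedy ratio is only located between $b/(e-1)$ and $eb/(e-1)$. The optimal ratio for small catalogs is unknown. So is the optimal ratio of mechanisms that rely on risk neutrality.

## APPENDIX A
## PROOF OF LEMMA 2

Fix a window of clock $i$. Let $X$ be its number of hires. Let $\mathcal E$ be the event that $X<q$ and the supply at its standard is at least $j_i/\lambda$ at its end. On $\mathcal E$, offers continue throughout the window, and supply is at least $j_i/\lambda$ throughout. We show that
$$\mathbb P(\mathcal E)\le e^{q(\ln\lambda-\epsilon)}. \tag{11}$$
Since $\epsilon\le1/10$, we have $\epsilon-\ln\lambda\ge2\epsilon^2/5$, so this is at most $b^{-2}$. There are at most $b$ windows, and a union bound finishes the proof.

*1) Sampled crowd:* Put $x=j_i/(\lambda K)$. If $x>1$, then $\mathcal E$ is impossible. Otherwise, condition on the arrival times and reveal the types in arrival order. Each worker's type is independent of her offer. While offers continue and supply is at least $j_i/\lambda$, each arrival therefore accepts with conditional probability at least $x$.

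If the window contains $N$ arrivals, the conditional probability of $\mathcal E$ is thus at most $\mathbb P(\mathrm{Bin}(N,x)<q)$. Averaging over arrival times gives a binomial variable $X'$ with mean $Kx\cdot\lambda^2q/j_i=\lambda q$. Hence
$$\mathbb P(\mathcal E)\le\lambda^q\,\mathbb E[\lambda^{-X'}]\le\lambda^qe^{-(1-1/\lambda)\lambda q},$$
which is (11).

*2) Fixed crowd:* Condition on all randomness other than the arrival times. Let $\mathcal H_t$ record who has been hired by time $t$, when, and with which plan. It does not record refusals. This history determines the offer available at every time up to $t$.

For a worker $w_k$ not yet hired, let $D_k\subseteq[0,t]$ be the set of times at which she would not have been hired under that history. The arrival times produce the history exactly when each hired worker has her recorded time and each other worker has a time in $D_k\cup(t,1]$.

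This is a product condition. Given $\mathcal H_t$, the times of the unhired workers are therefore independent and uniform on these sets, each of which has measure at most one. Every unhired worker who would accept the current offer is consequently hired at conditional rate at least one. While offers continue, the intensity $\Lambda_t$ of hires with respect to $(\mathcal H_t)$ is at least the supply.

Let $X_t$ count hires since the start $t_0$ of the window. The process
$$\lambda^{-X_t}\exp\left((1-1/\lambda)\int_{t_0}^t\Lambda_s\,ds\right)$$
is a nonnegative local martingale starting at one, and hence a supermartingale. On $\mathcal E$, we have $X<q$ and the integral over the window is at least $\lambda q$. Markov's inequality gives (11). ∎

## APPENDIX B
## PROOF OF LEMMA 4

Put $\kappa'=\lceil\kappa n\rceil/n_1$. For large $n$, we have $\kappa\le\kappa'\le2\kappa$ and $3\kappa\le\delta$.

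Fix a worker. She cannot affect whether she receives an offer, and without one her gain and lost time are zero. Condition on her type and on an offer with current set $S$ and standard $p$. The reduction $\xi$ is still uniform.

For real $x$, let $\mu(x)$ be the larger of $\kappa'$ and the maximum of $1-c_k(a)$ over mixtures $a$ of her own plans with $\Psi(a|S)\ge x$. If there is no such mixture, let $\mu(x)=\kappa'$. The function $\mu$ is nonincreasing and takes values in $[\kappa',1]$.

*1) A gain she can secure:* If $\mu(p-\xi)=\kappa'$, she declines and uses her zero-cost plan on the reserved tasks. Otherwise she declares a maximizing mixture and follows it independently on each task.

In the second case, her score $U_j\in[0,1]$ has conditional mean at least $p-\xi$. Her score $V_j\in[-1,1]$ has conditional mean zero, because $Y_j$ and $X_j$ have the same distribution and are independent of the other outputs. By the Azuma–Hoeffding inequality, each test fails in a given block with probability at most $e^{-L\sigma^2/2}=n^{-3}$. She is thus dismissed with probability at most $1/n$. Against any strategies of the others, her expected gain is at least
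$$n_1\mathbb E[\mu(p-\xi)]-1. \tag{12}$$

*2) A bound for every strategy:* Write $\mu^+=\mu(p-\xi-2\sigma)$. Suppose she accepts. For a block in which she is employed, let $\bar a$ be the uniform mixture of the plans she actually uses. Her gain in that block is $L(1-c_k(\bar a))$.

By the same inequality, except with probability $1/n$, her average $U_j$ is at most $\Psi(\bar a|S)+\sigma$ in every such block. Each passed block then has $\Psi(\bar a|S)\ge p-\xi-2\sigma$, and so gives her at most $L\mu^+$. She fails at most one block. Outside the exceptional event, her gain is therefore at most
$$\mu^+T+L\le n_1\mu^+-\kappa\Delta_k+L .$$

If she declines, she gains at most $\kappa'n_1\le n_1\mu^+$. If she is also able, then $\mu^+\ge\delta\ge\kappa'+\kappa$, so she gains at most $n_1\mu^+-\kappa\Delta_k$. Every strategy thus has expected gain at most
$$n_1\mathbb E[\mu^+]-\kappa\,\mathbb E[\Delta_k]+L+1. \tag{13}$$

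*3) Comparison:* Since $0\le\mu\le1$,
$$\mathbb E[\mu^+-\mu(p-\xi)]=\frac1\kappa\int_{p-\kappa}^{p}\big(\mu(x-2\sigma)-\mu(x)\big)\,dx\le\frac{2\sigma}\kappa .$$
Average (12) and (13) over her type and offer. In a $\gamma$-equilibrium, her gain is at least the average of (12) minus $\gamma$. Hence
$$\kappa\,\mathbb E[\Delta_k]\le\frac{2\sigma n}\kappa+L+2+\gamma=O\!\left(n^{3/4}\sqrt{\ln n}\right)+\gamma,$$
which proves the lemma.

The same comparison shows that the strategy in Step 1 is within $O(n^{3/4}\sqrt{\ln n})$ of a best response to any strategies of the others. If all workers use it, they form the approximate equilibrium claimed in Theorem 4. ∎
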